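# The Bit Cost of Online Distributed Optimization for Linear Models: Near-Tight, Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Devices that train a shared model on streaming data can save communication by choosing decisions that are cheap to encode. We determine how much can be saved for linear models. The losses are convex Lipschitz functions of linear predictions with bounded features. They are fixed in advance but otherwise arbitrary across devices and time. Shared randomness is free, decisions are unconstrained, and the benchmark is any sequence in the Euclidean unit ball with path length at most a given $P$. We propose Split Fractional Descent (SFD), which has expected dynamic regret $\tilde{\mathcal O}(\sqrt{T(1+P)})$ over $T$ slots while sending on average one bit per device per slot, in any dimension. For smooth losses, including the logistic loss, $\tilde{\mathcal O}(\sqrt{T(1+P)})$ bits per device suffice for the whole horizon. For small $\epsilon$ and sufficiently large dimension and horizon, the least total number of bits with which $N$ devices attain regret $\epsilon T$ is $\tilde\Theta((1+P)\min\{N,\epsilon^{-2}\}\epsilon^{-q})$, where $q=2$ in general and $q=1$ for smooth losses. In this regime, joint design of computation and communication has a polynomial advantage over two forms of separate design. With one device, a fixed benchmark and nonsmooth losses, it costs $\tilde\Theta(\epsilon^{-2})$ bits. Reproducing the predictions of online gradient descent costs $\Omega(\epsilon^{-3})$ bits, and a device without private memory needs $\Omega(\epsilon^{-4})$.**

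***Index Terms*—Online optimization, federated learning, communication complexity, temporal similarity, dynamic regret.**

## I. Introduction

When a model is trained on data that arrive at many devices, the links to the server are often the scarcest resource. The usual remedy is to compute an update and then compress it. Wang, Dong, Liang, Boudreau and Afana [1] argued that the two steps should be designed together. Their algorithm, ODOTS, keeps consecutive decisions close so that conditional entropy coding is effective.

The guarantees in [1] concern the loss and a proxy for communication, namely the squared distance between consecutive decisions. The number of bits is measured only in experiments. Two basic questions therefore remain. How many bits does a given regret require? And can joint design save more than a constant factor?

We answer both for linear models, which include the logistic regression task of [1]. There are three obstacles: 1) The budget is far below the dimension, so no gradient or decision can be sent accurately in norm. 2) The server sums what it receives, so compression errors accumulate. 3) The local losses are unrelated, so no device knows the global trajectory or can check whether it is cheap to encode.

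Throughout, the losses are convex, Lipschitz and fixed in advance, randomness is shared, and decisions are unconstrained. The benchmark lies in the unit ball and has path length at most $P$. Regret and bits are measured in expectation. A parameter $r$ bounds the squared Frobenius norm of the features. It equals $1$ for scalar predictions and $V$ for $V$ classes. Our contributions are as follows.

- We propose SFD, which has regret $\tilde{\mathcal O}(\sqrt{rT(1+P)})$ with one bit per link per slot on average. For smooth losses it has regret $\tilde{\mathcal O}(\sqrt{T(1+P)})$ with $\tilde{\mathcal O}(r\sqrt{T(1+P)})$ bits per link in total. Neither bound depends on the dimension $d$ or on data heterogeneity. Regret $\Omega(\sqrt{T(1+P)})$ is unavoidable even with unlimited communication.
- We show that the least total number of bits for regret $\epsilon T$ is
$$\tilde\Theta\big(r(1+P)\min\{N,\epsilon^{-2}\}\,\epsilon^{-q}\big),$$
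where $q=2$ in general and $q=1$ for smooth losses. This holds for $\epsilon\le 1/200$, $d\ge r\epsilon^{-q}$, and $T$ at least a constant times $(1+P)\epsilon^{-2}\ln^2(1/\epsilon)$. The hidden factors are polylogarithmic in $1/\epsilon$ only. The lower bound allows arbitrary interaction and devices that know their future losses, so operating online costs only logarithmic factors.
- For one device in high dimension, we prove polynomially larger lower bounds for two forms of separate design: devices without private memory, and encoders that reproduce the predictions of online gradient descent.

The main idea is to encourage similarity to *all* earlier decisions, with weights that decay as a power of the lag. This creates a negative term in the regret. That term is proportional to the energy of the aggregate transmitted signal, so it pays for the compression noise.

Section II reviews related work and Section III gives the model. Sections IV and V present and analyze SFD. Section VI extends it to many devices and long horizons. Section VII proves the lower bounds, and Section VIII concludes.

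## II. Related Work

### A. Online Optimization with Limited Communication

Yang, Li and Zhang [2] proved that the optimal static regret with a worst-case $\delta$-contractive compressor is $\Theta(\sqrt{T/\delta})$. Sending one coordinate per slot corresponds to $\delta=1/d$. Bit-constrained online learning on graphs was studied in [3], also with bounds that grow with the dimension. These works treat general convex losses.

Lazy algorithms [4], [5] limit how often the decision changes, but each change is still a $d$-dimensional vector. Without communication limits, the optimal dynamic regret is $\Theta(\sqrt{T(1+P)})$ [6], [7].

### B. Dimension-Free Communication for Linear Models

Two works are closest to ours. Acharya, De Sa, Foster and Sridharan [8] learn a norm-bounded linear model from i.i.d. data with $\tilde{\mathcal O}(N\epsilon^{-2})$ bits. They project to $\tilde{\mathcal O}(\epsilon^{-2})$ dimensions and pass the model once through the machines. With interleaved streams the model would be passed in every slot, which costs about $T$ bits per slot for regret $\sqrt T$.

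Yue et al. [9] send inner products of gradients with shared random vectors. For a *fixed smooth* objective, their cost depends on the trace of a Hessian bound in place of $d$. We use their sketch, which goes back to [10], with the random rounding and Elias coding used in [11]. Theorem 4 shows that sketching only the current gradient cannot give our online rates.

### C. Correlated Noise, Passivity and Lower Bounds

Factoring a running sum and adding noise between the factors is a standard tool in differential privacy [12], [13]. Our filter is a perturbation of the square-root factorization of [14]; see [15] for recent variants. The tolerance of linear models to isotropic noise was used in [16].

In privacy, the noise level depends on the influence of one sample. Sketching noise instead grows with the whole intermediate signal, whose squared norm can be of order $T$ in a single slot. Our new step is to change the optimizer so that its regret bound absorbs this signal.

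Our treatment of smooth losses is a passivity argument in the spirit of [17]. Our lower bounds use standard information-theoretic tools from distributed estimation [18], [19].

## III. System Model and Problem Formulation

### A. Losses and Regret

There are $N$ devices and a server. In slot $t=1,\dots,T$, with $T\ge2$, the server commits to a decision $x_t\in\mathbb R^d$. Device $n$ then observes its loss $f_t^n$. The global loss is
$$f_t=\sum_{n=1}^N w_t^nf_t^n,$$
where the weights are nonnegative, sum to one, and are public once the slot's losses arrive. All losses and weights are fixed before the protocol starts.

**Assumption 1.** Each local loss has the form $f_t^n(x)=\ell_t^n(U_t^nx)$. The function $\ell_t^n$ is convex and $1$-Lipschitz on a Euclidean space. The matrix $U_t^n$ satisfies $\|U_t^n\|_{\rm op}\le1$ and $\|U_t^n\|_F^2\le r$, where $r\ge1$.

Some results also use smoothness.

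**Assumption 2.** Each $\ell_t^n$ has a $1$-Lipschitz gradient.

**Lemma 1.** Both assumptions are preserved by convex combinations of losses, with the same $r$. In particular, $f_t(x)=\ell_t(U_tx)$, where $\ell_t$ and $U_t$ satisfy the same assumptions as the local losses.

*Proof:* Let $U$ stack the matrices $\sqrt{w^n}U^n$ with $w^n>0$. Then $U^\top U=\sum_nw^n(U^n)^\top U^n$, which gives both norm bounds. Set $\ell(s)=\sum_nw^n\ell^n(s^n/\sqrt{w^n})$. Its subgradients have blocks in $\sqrt{w^n}\,\partial\ell^n(s^n/\sqrt{w^n})$, so their norm is at most one. Under Assumption 2, each block is $1$-Lipschitz in $s^n$. ∎

Thus an average of hinge, absolute or logistic losses over any dataset with features of norm at most one has $r=1$. The $V$-class logistic loss, divided by $\sqrt2$, has $r=V$. Both logistic losses satisfy Assumption 2. An arbitrary convex $1$-Lipschitz loss has $r=d$.

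A *benchmark* is a deterministic sequence with $\|u_t\|\le1$ and $\sum_{t=2}^T\|u_t-u_{t-1}\|\le P$. One example is the sequence of per-slot minimizers over the unit ball, with $P$ its path length. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).\tag{1}$$

### B. Protocols and Bit Cost

All parties share a random string $\omega$ at no cost. Messages are exchanged after the losses of a slot are observed. The *public history* consists of $\omega$, the weights and all earlier messages. It determines who speaks next, which prefix-free code is used, when the slot ends, and the next decision. A device's message may also depend on the losses it has seen.

Our lower bounds let every party hear every message. Our algorithms use only the $N$ uplinks and a broadcast from the server, which we call the *links*. A broadcast is counted once.

The *cost* of a protocol is its expected total number of bits, maximized over admissible inputs. Let $B_2(\epsilon)$ be the infimum cost of guaranteeing $\mathrm{Reg}\le\epsilon T$ for all inputs and benchmarks under Assumption 1. Let $B_1(\epsilon)$ be the same quantity under Assumptions 1 and 2.

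## IV. Split Fractional Descent

### A. Fractional Integration

Let $\lambda=1+\ln T$ and $\alpha=1-1/\lambda$. Define coefficients by
$$(1-\zeta)^{-\alpha/2}=\sum_{s\ge0}a_s\zeta^s,\qquad (1-\zeta)^{\alpha}=1-\sum_{s\ge1}h_s\zeta^s.\tag{2}$$
The binomial series gives $a_0=1$ and $a_s=a_{s-1}(s-1+\alpha/2)/s\in(0,1]$. It also gives $h_s>0$ and $\sum_sh_s=1$.

A symbol without a time index denotes a sequence of length $T$. We write $\langle g,u\rangle=\sum_t\langle g_t,u_t\rangle$ and $\|g\|^2=\langle g,g\rangle$. The filter $A$ and the delay $S$ are
$$(Ag)_t=\sum_{s=1}^ta_{t-s}g_s,\qquad (Sg)_t=g_{t-1},\qquad g_0=0.$$
If $\alpha$ were $1$, then $A^2$ would be the running sum, and $-\eta SA^2g$ would be gradient descent. SFD applies one factor $A$ before compression and the other after it.

### B. SFD Algorithm

The parameters are a step size $\eta>0$ and a rate $p>0$. For each slot, $\omega$ supplies a Poisson variable $k_t$ with mean $p$ and uniform vectors $z_{t,1},z_{t,2},\ldots\in\{\pm1\}^d$, all independent.

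**Algorithm 1** SFD: device $n$ in slot $t$

1. Compute a subgradient $g_t^n\in(U_t^n)^\top\partial\ell_t^n(U_t^nx_t)$.
2. Form $v_t^n=\sum_{s=1}^ta_{t-s}w_s^ng_s^n$.
3. For each $i\le k_t$, round $\sqrt N\langle z_{t,i},v_t^n\rangle$ to an adjacent integer $c_{t,i}^n$, independently and without bias. Send this integer.

**Algorithm 2** SFD: server in slot $t$

1. For each $i\le k_t$, broadcast $c_{t,i}=\sum_nc_{t,i}^n$.

Starting from $x_1=0$, every party computes
$$\hat v_t=\frac1{p\sqrt N}\sum_{i=1}^{k_t}c_{t,i}z_{t,i},\qquad x_{t+1}=-\eta\sum_{s=1}^ta_{t-s}\hat v_s.\tag{3}$$
An integer $c$ is sent as a sign bit followed by the Elias gamma code of $|c|+1$. This takes at most $2+2\log_2(1+|c|)$ bits.

For the analysis, let $g_t=\sum_nw_t^ng_t^n$ and $v=\sum_nv^n=Ag$. Then $x=y+e$, where
$$y=-\eta SA^2g,\qquad e=-\eta SA(\hat v-v).\tag{4}$$

**Remark 1.** Set $y_t=0$ for $t\le0$. By (2) and (4),
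$$y_{t+1}=\arg\min_{y'}\Big\{\eta\langle g_t,y'\rangle+\frac12\sum_{s\ge1}h_s\|y'-y_{t+1-s}\|^2\Big\}.$$
The similarity penalty of [1] acts at lag one. Here a total weight of $1/\lambda$ is spread over the longer lags. No party ever needs to know $y_t$.

**Remark 2.** A direct implementation stores the past gradients and received vectors, and spends $\mathcal O(td)$ operations on filtering in slot $t$. We have not optimized this.

## V. Performance Bounds of SFD

### A. Properties of the Filter

The next lemma bounds the amplification of noise, exhibits the negative regret term, and controls the benchmark.

**Lemma 2.** For every sequence $g$ and every benchmark $u$,
$$\sum_{s\ge0}a_s^2\le\lambda,\tag{5}$$
$$\langle g,SA^2g\rangle\ge\frac1\lambda\|Ag\|^2-2\|g\|^2,\tag{6}$$
$$|\langle g,u\rangle|\le\sqrt{6\lambda(1+P)}\,\|Ag\|.\tag{7}$$

*Proof:* If $|\zeta|\le1$ and $\zeta\ne1$, then $|\arg(1-\zeta)|<\pi/2$. Also $\cos(\alpha\pi/2)=\sin(\pi/(2\lambda))\ge1/\lambda$. Hence
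$$\mathrm{Re}\,(1-\zeta)^{\pm\alpha}\ge\frac1\lambda|1-\zeta|^{\pm\alpha}.\tag{8}$$
Let $\oint$ denote the average over $|\zeta|=1$, and write $\tilde g(\zeta)=\sum_{t=1}^Tg_t\zeta^t$ for any sequence $g$. Fix $\beta\in(0,1)$.

We first prove (5). By Parseval's identity, (8), and the mean value property,
$$\sum_sa_s^2\beta^{2s}=\oint|1-\beta\zeta|^{-\alpha}\le\lambda\oint\mathrm{Re}\,(1-\beta\zeta)^{-\alpha}=\lambda.$$
Letting $\beta\uparrow1$ gives (5).

For (6), let $A_\beta$ be the filter with coefficients $a_s\beta^s$. We have
$$\begin{aligned}\langle g,\beta SA_\beta^2g\rangle&=\oint\mathrm{Re}\big[\beta\zeta(1-\beta\zeta)^{-\alpha}\big]\|\tilde g\|^2\\
&=\oint\mathrm{Re}\big[(1-\beta\zeta)^{-\alpha}-(1-\beta\zeta)^{1-\alpha}\big]\|\tilde g\|^2\\
&\overset{(a)}\ge\frac1\lambda\oint|1-\beta\zeta|^{-\alpha}\|\tilde g\|^2-2\|g\|^2\\
&\overset{(b)}\ge\frac1\lambda\|A_\beta g\|^2-2\|g\|^2.\end{aligned}$$
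Here $(a)$ uses (8) and $|1-\beta\zeta|^{1-\alpha}\le2$. Step $(b)$ applies Parseval's identity and drops the terms after slot $T$. The first and last expressions are polynomials in $\beta$, so we may let $\beta\uparrow1$.

For (7), let $v=Ag$. The coefficients of $\zeta,\dots,\zeta^T$ in $(1-\zeta)^{\alpha/2}\tilde v(\zeta)$ are $g_1,\dots,g_T$, and $\tilde u$ has degree at most $T$. Parseval's identity, the Cauchy–Schwarz inequality and (8) give
$$\langle g,u\rangle^2\le\|v\|^2\oint|1-\zeta|^\alpha\|\tilde u\|^2\le\lambda\|v\|^2\oint\mathrm{Re}\,(1-\zeta)^\alpha\,\|\tilde u\|^2.\tag{9}$$

On the unit circle, $\mathrm{Re}\,(1-\zeta)^\alpha=\frac12\sum_sh_s|1-\zeta^s|^2$. Extend $u$ by zero to all integers. The extension has path length at most $P+2$, so
$$\sum_{t\in\mathbb Z}\|u_t-u_{t-s}\|\le\min\{s(P+2),2T\}\le(P+2)\min\{s,T\}.$$
Since $\|u_t-u_{t-s}\|\le2$, the last integral in (9) is
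$$\frac12\sum_sh_s\sum_{t\in\mathbb Z}\|u_t-u_{t-s}\|^2\le(P+2)\sum_sh_s\min\{s,T\}.$$

Finally, $\sum_sh_s\min\{s,T\}=\sum_{j=0}^{T-1}\big(1-\sum_{s\le j}h_s\big)$. This is the coefficient of $\zeta^{T-1}$ in $(1-\zeta)^{\alpha-2}$, which equals
$$\prod_{i=1}^{T-1}\Big(1+\frac1{\lambda i}\Big)\le\exp\Big(\frac{1+\ln T}\lambda\Big)<3.$$
As $3(P+2)\le6(1+P)$, (7) follows. ∎

### B. Bounds on the Noise and the Bits

Define
$$\mathcal E=\mathbb E\|v\|^2+T,\qquad b=2+2\log_2(1+\sqrt N\,T).$$
We have $\sum_n\|v_t^n\|\le T$ on every run, so $\mathcal E$ is finite. Let $Ue$ denote the sequence $(U_te_t)_t$.

**Lemma 3.** Under Assumption 1, each link carries at most $pb$ bits per slot in expectation. Moreover, $\mathbb Ee_t=0$ for every $t$, and
$$\mathbb E\|Ue\|^2\le\frac{3r\lambda\eta^2}p\,\mathcal E.\tag{10}$$

*Proof:* Condition on the randomness used before slot $s$. This fixes every $v_s^n$. Consider one exchange in slot $s$, with vector $z$, messages $c^n$ and sum $c$.

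Unbiased rounding to adjacent integers preserves the expected absolute value. Therefore
$$\mathbb E|c|\le\sum_n\mathbb E|c^n|\le\sqrt N\sum_n\|v_s^n\|\le\sqrt N\,T.$$
By Jensen's inequality, each message has expected length at most $b$. Since $\mathbb Ek_s=p$, the first claim follows.

Given $z$, the variable $c/\sqrt N$ has mean $\langle z,v_s\rangle$ and variance at most $1/4$. Thus $Y=cz/\sqrt N$ has mean $v_s$. For every fixed vector $o$ we have $\mathbb E\langle z,o\rangle^4\le3\|o\|^4$, and so
$$\mathbb E\big[\langle z,v_s\rangle^2\langle z,o\rangle^2\big]\le3\|v_s\|^2\|o\|^2.$$
Summing over the rows $o$ of the deterministic matrix $U_t$ gives $\mathbb E\|U_tY\|^2\le3r(\|v_s\|^2+1)$.

The vector $p\hat v_s$ is a sum of a Poisson number of independent copies of $Y$. Hence $\hat v_s$ has conditional mean $v_s$ and conditional covariance $\mathbb E[YY^\top]/p$. The errors $\hat v_s-v_s$ are therefore martingale differences. This gives $\mathbb Ee_t=0$ and
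$$\mathbb E\|U_te_t\|^2\le\frac{3r\eta^2}p\sum_{s<t}a_{t-1-s}^2\big(\mathbb E\|v_s\|^2+1\big).$$
Summing over $t$ and using (5) proves (10). ∎

Because all devices use the same vectors $z$, the noise depends only on the global signal $v$. This is why heterogeneity does not enter the regret.

### C. Bound on the Regret

**Theorem 1.** Under Assumption 1, for all $\eta,p>0$, SFD satisfies
$$\mathrm{Reg}\le\frac{3\lambda^2(1+P)}\eta+3\eta T\Big(1+\frac{r\lambda^2}p\Big).\tag{11}$$
If Assumption 2 also holds and $\eta\le\min\{\frac14,\frac p{12r\lambda^2}\}$, then
$$\mathrm{Reg}\le\frac{3\lambda^2(1+P)}\eta+3\eta T.\tag{12}$$

*Proof:* By convexity, $\mathrm{Reg}\le\mathbb E\langle g,y-u\rangle+\mathbb E\langle g,e\rangle$. On every run,
$$\begin{aligned}\langle g,y-u\rangle&\overset{(a)}\le2\eta T-\frac\eta\lambda\|v\|^2+\sqrt{6\lambda(1+P)}\,\|v\|\\
&\overset{(b)}\le2\eta T-\frac\eta{2\lambda}\|v\|^2+\frac{3\lambda^2(1+P)}\eta.\end{aligned}$$
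Here $(a)$ uses (6), (7) and $\|g_t\|\le1$, and $(b)$ is the AM–GM inequality. Hence
$$\mathrm{Reg}\le\frac{3\lambda^2(1+P)}\eta+3\eta T-\frac\eta{2\lambda}\mathcal E+\mathbb E\langle g,e\rangle.\tag{13}$$
It remains to offset the last term by the negative one.

*Lipschitz losses.* The vector $g_t$ is $U_t^\top$ applied to a vector of norm at most one. By (10),
$$\mathbb E\langle g,e\rangle\le\sum_t\mathbb E\|U_te_t\|\le\sqrt{\frac{3r\lambda\eta^2T\mathcal E}p}\le\frac\eta{2\lambda}\mathcal E+\frac{3r\lambda^2\eta T}{2p}.$$
Substituting into (13) proves (11).

*Smooth losses.* The gradients depend on past noise, so $\mathbb Ee_t=0$ cannot be used directly. We compare with a noiseless run, defined by
$$\bar x=-\eta SA^2\bar g,\qquad\bar g_t=\nabla f_t(\bar x_t).$$
The delay $S$ makes this a well-defined deterministic recursion. In particular, $\mathbb E\langle\bar g,e\rangle=0$.

Let $\Delta=g-\bar g$ and $\xi_t=\nabla\ell_t(U_tx_t)-\nabla\ell_t(U_t\bar x_t)$, so that $\Delta_t=U_t^\top\xi_t$. Then
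$$\begin{aligned}\|\xi\|^2&\overset{(a)}\le\langle\Delta,x-\bar x\rangle=-\eta\langle\Delta,SA^2\Delta\rangle+\langle\xi,Ue\rangle\\
&\overset{(b)}\le2\eta\|\xi\|^2+\|\xi\|\,\|Ue\|.\end{aligned}$$
Step $(a)$ uses $\|\nabla\ell(s)-\nabla\ell(s')\|^2\le\langle\nabla\ell(s)-\nabla\ell(s'),s-s'\rangle$, which holds for convex $\ell$ with a $1$-Lipschitz gradient [20, Theorem 2.1.5]. Step $(b)$ uses (6) and $\|\Delta\|\le\|\xi\|$.

Since $\eta\le1/4$, we obtain $\|\xi\|\le2\|Ue\|$. Therefore
$$\mathbb E\langle g,e\rangle=\mathbb E\langle\xi,Ue\rangle\le2\,\mathbb E\|Ue\|^2\le\frac{6r\lambda\eta^2}p\mathcal E\le\frac\eta{2\lambda}\mathcal E.$$
Substituting into (13) proves (12). ∎

### D. Discussion of the Bounds

**Corollary 1.** Suppose Assumption 1 holds.

*One bit per slot:* With $p=1/b$ and the $\eta$ that minimizes (11), each link carries at most one bit per slot in expectation, and
$$\mathrm{Reg}\le6\lambda\sqrt{T(1+P)(1+rb\lambda^2)}.$$

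*Smooth losses:* Suppose Assumption 2 also holds and $T\ge16\lambda^2(1+P)$. Take $\eta=\lambda\sqrt{(1+P)/T}$ and $p=12r\lambda^2\eta$. Each link then carries at most $12rb\lambda^3\sqrt{T(1+P)}$ expected bits in total, and
$$\mathrm{Reg}\le6\lambda\sqrt{T(1+P)}.$$

*Proof:* Substitute the parameters into Lemma 3 and Theorem 1. ∎

For constant $r$, these regret bounds are optimal up to logarithmic factors, even with unlimited communication. The standard argument (cf. [7]) applies to unconstrained decisions. Split the horizon into $J=1+\lfloor P/2\rfloor\le T$ segments, and let each loss be the first coordinate times a fresh random sign. Every algorithm has expected loss zero. The best point of the ball gains $\Omega(\sqrt{T/J})$ in each segment.

## VI. Extension to Many Devices and Long Horizons

For a fixed accuracy, sampling removes the dependence of the cost on $T$ and caps its dependence on $N$. For $\epsilon\in(0,1/2]$, let $K$ be the least positive integer with
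$$24(1+\ln K)\le\epsilon\sqrt K.$$
Then $K=\mathcal O(\epsilon^{-2}\Lambda^2)$, where $\Lambda=\ln(1/\epsilon)$.

**Theorem 2.** For $q\in\{1,2\}$, every $d$, and $T\ge\lceil1+P\rceil K$,
$$B_q(\epsilon)=\mathcal O\big(r(1+P)\min\{N,\epsilon^{-2}\}\,\epsilon^{-q}\Lambda^7\big).$$

*Proof:* Let $J=\lceil1+P\rceil$ and $L=\lceil T/(JK)\rceil$. Pad the horizon to $JKL\le2T$ slots, using zero losses and a constant benchmark. Divide it into $J$ epochs, each with $K$ blocks of $L$ slots.

In each block, use $\omega$ to draw a uniform slot $\tau$, and then a device $n$ with probability $w_\tau^n$. In each epoch, run SFD afresh with horizon $K$ on the sampled losses $f_\tau^n$, giving weight one to the sampled device. Each decision is held for a whole block.

A device not yet sampled in the epoch has $v_t^n=0$ and stays silent. At most $N'=\min\{N,K\}$ devices speak in an epoch, and we use $N'$ in place of $N$ in SFD. With $\lambda=1+\ln K$, choose
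$$\eta=\lambda/\sqrt K\le1/4,\qquad p=\begin{cases}r\lambda^2,&q=2,\\12r\lambda^2\eta,&q=1.\end{cases}$$

Condition on all the samples. Let $P_j$ be the path length of the sampled benchmark in epoch $j$, so that $\sum_jP_j\le P\le J$. By Theorem 1, the regret on the sampled losses is at most
$$\sum_{j=1}^J\big(3\lambda\sqrt K(1+P_j)+6\lambda\sqrt K\big)\le12J\lambda\sqrt K.$$
The decision in a block is independent of that block's sample. The true regret is therefore $L$ times the expected sampled regret. It is at most $24T\lambda/\sqrt K\le\epsilon T$.

By Lemma 3, the cost is $\mathcal O(JN'pK\Lambda)$. In both cases $pK=\mathcal O(r\epsilon^{-q}\Lambda^4)$. Also $N'=\mathcal O(\Lambda^2\min\{N,\epsilon^{-2}\})$, which completes the proof. ∎

## VII. Lower Bounds and the Value of Joint Design

### A. Information Available to the Server

Let $\theta^{j,m}\in\{\pm1\}^d$, for $j\le J$ and $m\le M$, be independent and uniform. Player $m$ holds $\theta^{1,m},\dots,\theta^{J,m}$. The players run a protocol whose transcript $\Pi$ has expected length at most $B$. Define
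$$\mathcal G=\sigma(\omega,\Pi),\qquad\mu_j=\mathbb E\Big[\sum_m\theta^{j,m}\,\Big|\,\mathcal G\Big].$$

**Lemma 4.** $\sum_j\mathbb E\|\mu_j\|^2\le2B$.

*Proof:* Let $\mu^{j,m}=\mathbb E[\theta^{j,m}\mid\mathcal G]$. For fixed $\omega$, each message restricts only its sender's input. The inputs consistent with a transcript thus form a product set, so the players' inputs are independent given $\mathcal G$. For $m\ne m'$ this gives
$$\mathbb E\langle\mu^{j,m},\mu^{j,m'}\rangle=\mathbb E\langle\theta^{j,m},\theta^{j,m'}\rangle=0.$$
With information measured in nats,
$$\begin{aligned}\sum_j\mathbb E\|\mu_j\|^2=\sum_{j,m,i}\mathbb E(\mu_i^{j,m})^2&\overset{(a)}\le2\sum_{j,m,i}I(\theta_i^{j,m};\Pi\mid\omega)\\
&\overset{(b)}\le2I(\theta;\Pi\mid\omega)\overset{(c)}\le2B\ln2.\end{aligned}$$
Here $(a)$ is Pinsker's inequality, and $(b)$ uses the independence of the signs. Step $(c)$ holds because the transcripts form a prefix-free code for each $\omega$. ∎

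**Remark 3.** Dimension-free cost requires decisions of large norm. Suppose $\|x_t\|\le C$, and take $f_t(x)=-\langle\theta,x\rangle/\sqrt d$ for a uniform sign vector $\theta$. By Lemma 4, $\mathrm{Reg}\ge T(1-C\sqrt{2B/d})$ on average over $\theta$. Regret $T/2$ then needs $d/(8C^2)$ bits.

### B. Lower Bound for All Protocols

**Theorem 3.** Let $q\in\{1,2\}$, $\epsilon\le1/200$, $T\ge1+P$ and $d\ge r\epsilon^{-q}$. Then
$$B_q(\epsilon)=\Omega\big(r(1+P)\min\{N,\epsilon^{-2}\}\,\epsilon^{-q}\big).$$
This holds even if the weights are equal and each device knows all its losses in advance.

*Proof:* We construct a random input, bound the benchmark's loss from above, and bound the protocol's loss from below.

*The input.* Set
$$\gamma=100\epsilon,\qquad J=1+\lfloor P/2\rfloor,\qquad M=\min\{N,\lfloor1/(3\gamma^2)\rfloor\}.$$
Let $Z$ be a sum of $M$ independent uniform signs, and let $\kappa=\mathbb E|Z|/M$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. Hence $\kappa\ge1/\sqrt{3M}\ge\gamma$. Define
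$$\phi^{j,m}=\frac\gamma{\kappa\sqrt d}\theta^{j,m},\qquad\nu(x)=\sqrt{r/d}\,\|x\|.$$
Let $\psi$ be the Huber function, equal to $s^2/2$ for $|s|\le1$ and to $|s|-1/2$ otherwise. The losses are
$$f^{j,m}(x)=\begin{cases}\frac12|\langle\phi^{j,m},x\rangle-\gamma|+\frac12\nu(x),&q=2,\\[2pt]\frac12\psi(\langle\phi^{j,m},x\rangle-1)+\frac12\psi(\nu(x)),&q=1.\end{cases}\tag{14}$$
The first term uses a feature of norm at most one, and the second uses the matrix $\sqrt{r/d}\,I$. The function $\psi(\|\cdot\|)$ is convex and $1$-Lipschitz, with a $1$-Lipschitz gradient. By Lemma 1, these losses are admissible.

Form $J$ segments of $\lfloor T/J\rfloor$ slots and $M$ groups of $\lfloor N/M\rfloor$ devices. In segment $j$, each device in group $m$ has loss $f^{j,m}$. Leftover slots and devices have zero loss. Each group is one player in Lemma 4. Write $F_j=\frac1M\sum_mf^{j,m}$.

*The benchmark.* In segment $j$, use $u^j=\mathrm{sign}(\sum_m\theta^{j,m})/\sqrt d$, taken coordinatewise with $\mathrm{sign}(0)=0$. Keep $u^J$ in the leftover slots. The path length is at most $2(J-1)\le P$.

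The prediction $\langle\phi^{j,m},u^j\rangle$ is an average of $d$ independent variables in $[-1,1]$. By symmetry among the groups its mean is $\gamma$, and its variance is at most $1/d$. Using $\psi(s)\le s^2/2$, we get
$$\mathbb EF_j(u^j)\le\begin{cases}\sqrt{r/d},&q=2,\\\frac14(1-\gamma)^2+r/d,&q=1.\end{cases}\tag{15}$$

*The protocol.* Let $\rho_j=\gamma\|\mu_j\|/(\kappa M\sqrt r)$. For any $\mathcal G$-measurable decision $x$,
$$\mathbb E\Big[\frac1M\sum_m\langle\phi^{j,m},x\rangle\,\Big|\,\mathcal G\Big]\le\rho_j\nu(x).$$
Suppose first that $\rho_j\le1$. For $q=2$, this gives $\mathbb E[F_j(x)\mid\mathcal G]\ge\gamma/2$. For $q=1$, the inequalities $\psi(s-1)\ge\frac12-s$ and $\psi(\nu)\ge\rho_j\nu-\rho_j^2/2$ give $\mathbb E[F_j(x)\mid\mathcal G]\ge\frac14(1-\rho_j^2)$. If $\rho_j>1$, we use $F_j\ge0$.

Combine these bounds with (15) and $(r/d)^{1/q}\le\epsilon$. In both cases,
$$\mathbb E\big[F_j(x)-F_j(u^j)\big]\ge\frac\gamma4\big(1-\gamma^{q-2}\,\mathbb E\rho_j^2\big)-\epsilon.\tag{16}$$

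By Lemma 4, $\sum_j\mathbb E\rho_j^2\le6\gamma^2B/(Mr)$. Suppose $B\le JMr/(12\gamma^q)$. Then the right side of (16), averaged over $j$, is at least $\gamma/8-\epsilon>4\epsilon$.

The segments cover at least half the slots, and the groups carry at least half the weight. The regret, averaged over the input, thus exceeds $\epsilon T$. Every successful protocol therefore has $B>JMr/(12\gamma^q)$, which is the claimed bound. ∎

Theorems 2 and 3 give the characterization stated in Section I.

**Remark 4.** For $r=1$, the hard losses can be ordinary absolute-loss or Huber regression losses on a dataset. In (14), replace $\nu(x)$ by the average of $|\langle z,x\rangle|/\sqrt d$ over $z\in\{\pm1\}^d$, and replace $\psi(\nu(x))$ by the average of $\psi(\langle z,x\rangle/\sqrt d)$. The first average lies in $[\nu/\sqrt3,\nu]$. By Jensen's inequality, the second lies in $[\psi(\nu/\sqrt3),\nu^2/2]$. The proof then applies with $\sqrt3\rho_j$ in place of $\rho_j$.

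### C. Lower Bounds for Separate Designs

Call a protocol *memoryless* if each device's message depends only on its current loss and the public history. This covers quantized gradients and any number of local steps from the broadcast decision. It also covers conditional entropy coding given previously transmitted decisions, as in the QFL-CE baseline of [1]. It excludes private state, such as an error-feedback residual or the virtual queue of ODOTS.

**Theorem 4.** Under the conditions on $q,\epsilon,T,d$ in Theorem 3, and with $N=1$, every memoryless protocol that guarantees regret $\epsilon T$ has cost
$$\Omega\big(r(1+P)\,\epsilon^{-q-2}\big).$$

*Proof:* Use the losses (14) with $M=\lfloor1/(3\gamma^2)\rfloor$. In slot $t$ of segment $j$, give the device $f^{j,m_t}$, where the indices $m_t$ are independent and uniform on $\{1,\dots,M\}$. The index $m_t$ is independent of $(x_t,\theta)$, so
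$$\mathbb E\big[f_t(x_t)-f_t(u^j)\big]=\mathbb E\big[F_j(x_t)-F_j(u^j)\big].$$
For the analysis, append all the indices to $\omega$. Since the protocol is memoryless, player $m_t$ can produce every message of slot $t$. Lemma 4 and (16) therefore apply with $M$ players. As before, $B>JMr/(12\gamma^q)$. ∎

The second form of separate design allows unlimited memory but fixes the optimizer. A single device runs projected online gradient descent on the unit ball with step size $\eta$, producing iterates $\check y_t$ from $\check y_1=0$. An encoder *reproduces* this run to accuracy $\epsilon$ if, on every input satisfying Assumption 1,
$$\mathbb E\sum_t\|U_t(x_t-\check y_t)\|\le\epsilon T.\tag{17}$$
This asks only for accurate predictions on the current data. It transfers the regret bound of gradient descent to the decoded decisions, up to $\epsilon T$.

**Theorem 5.** Let $N=r=1$, $\epsilon\le1/20$, $d\ge\epsilon^{-2}$ and $16/T\le\eta\le1/8$. Every encoder satisfying (17) has cost $\Omega(\eta T\epsilon^{-2})$, even if it sees the whole run in advance.

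*Proof:* Let $L=\lceil16/\eta\rceil$ and $J=\lfloor T/L\rfloor\ge\eta T/34$. Form $J$ segments of length $L$, with zero loss afterwards. In segment $j$, let $\phi^j=\theta^j/\sqrt d$ for an independent uniform sign vector $\theta^j$, and use
$$f_t(x)=\tfrac12|\langle\phi^j,x\rangle-1|+\tfrac12\nu(x),\qquad U_t=\frac1{\sqrt2}\begin{bmatrix}(\phi^j)^\top\\I/\sqrt d\end{bmatrix}.$$

Let $X_j$ and $Y_j$ be the averages of $x_t$ and $\check y_t$ over segment $j$. On any $L$ consecutive slots, projected gradient descent has regret at most $2/\eta+\eta L/2$ against a fixed point of the ball [6]. Comparing with $\phi^j$ gives
$$1-\langle\phi^j,Y_j\rangle\le\frac1{\sqrt d}+\frac4{\eta L}+\eta\le\frac12.$$
Also $\nu(Y_j)\le\epsilon$. Let $D_j$ be the average of $\|U_t(x_t-\check y_t)\|$ over the segment. By convexity of the norm,
$$\begin{aligned}2D_j&\ge|\langle\phi^j,X_j-Y_j\rangle|+\nu(X_j-Y_j)\\
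&\ge\big[\tfrac12-\langle\phi^j,X_j\rangle\big]_++\nu(X_j)-\epsilon.\end{aligned}$$
Conditioning on $\mathcal G$ and applying Jensen's inequality,
$$2\,\mathbb E[D_j\mid\mathcal G]+\epsilon\ge\big[\tfrac12-\|\mu_j\|\nu(X_j)\big]_++\nu(X_j)\ge\frac1{2(1+\|\mu_j\|)}.$$
For the last step, if $\nu(X_j)$ is below the final expression, then the bracket is at least that expression.

The segments cover at least $T/2$ slots, so (17) gives $\frac1J\sum_j\mathbb ED_j\le2\epsilon$. By Jensen's inequality and Lemma 4 with $M=1$,
$$5\epsilon\ge\frac1{2(1+\sqrt{2B/J})}.$$
Since $\epsilon\le1/20$, this yields $B\ge J/(800\epsilon^2)$. ∎

A small step size does not avoid this bound. On a constant linear loss with unit gradient, gradient descent has regret at least $\frac12\min\{1/\eta,T\}$. Guaranteeing regret $\epsilon T$ therefore requires $\eta T\ge1/(2\epsilon)$.

The following table compares the three designs for nonsmooth losses, $N=r=1$, $P=0$, small $\epsilon$, and sufficiently large $d$ and $T$.

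| Design | Bits for accuracy $\epsilon$ | Source |
|---|---|---|
| Memoryless device | $\Omega(\epsilon^{-4})$ | Theorem 4 |
| Gradient descent ($\eta\le1/8$), then any encoder satisfying (17) | $\Omega(\epsilon^{-3})$ | Theorem 5 |
| Joint design | $\tilde\Theta(\epsilon^{-2})$ | Theorems 2 and 3 |

## VIII. Conclusions

We have determined, up to logarithmic factors, the bit cost of online distributed optimization for high-dimensional linear models over long horizons. The setting has convex Lipschitz losses fixed in advance, shared randomness and unconstrained decisions. For a constant number of outputs, one bit per device per slot on average gives nearly optimal expected dynamic regret, and smooth losses need far fewer bits.

The results support the proposal of [1] in a precise form. Encouraging temporal similarity at every lag is nearly optimal among all protocols, and it is polynomially better than two natural separate designs. The exact logarithmic factors, adaptation to an unknown path length, and losses that react to earlier decisions are not addressed here.
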